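\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,natbib,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\bmu}{{\boldsymbol{\mu}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\NSW}{\mathrm{NSW}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Rad}{\mathcal{R}^{\mathrm{ad}}}
\newcommand{\Reg}{\mathcal{R}_{\mathrm{regret}}}
\newcommand{\Spr}{S^{\mathrm{pr}}}
\newcommand{\fup}{f_{\mathrm{upper}}}

\title{A Short Proof of the Greedy Probing Guarantee for\\ Fair Multi-Agent Multi-Armed Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Xu, Liu, Mattei, and Zheng study a multi-agent multi-armed bandit (MA-MAB) in which arms can be probed, at a cost, before agents are assigned to them under a Nash social welfare objective. Their main theorem says that a greedy probing algorithm with parameter $\zeta$ attains a fraction $\frac{e-1}{(2e-1)\zeta}$ of the offline optimum. For the same algorithm and objective, we prove the larger fraction $1/\zeta$ in a few lines, and we show that it is sharp. The proof uses only independence of the rewards and the algorithm's two stopping tests. In the online setting, we give a short proof of their $\widetilde O(\sqrt{MAT}+MA)$ regret bound, subject to one qualification on the surrogate objective and one on the confidence radius. Examples show that the bound fails if either qualification is dropped.
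\end{abstract}

\section{Introduction}

In a multi-agent multi-armed bandit (MA-MAB), a planner repeatedly distributes $M$ agents over $A$ arms, as a dispatcher distributes drivers over pickup zones. To keep any agent from being neglected, the planner maximizes the Nash social welfare (NSW), the product of the agents' utilities. \citet{xu2025fair} let the planner probe some arms first, giving up a fraction of the welfare to do so.

Their main guarantee (their Theorem~1) concerns known reward distributions. It states that, once a parameter $\zeta\ge1$ is at least an instance-dependent threshold $\zeta_0$, the greedy probing set $\Spr$ and an optimal set $S^*$ satisfy
\begin{equation}\label{eq:old}
\cR(\Spr)\ \ge\ \frac{e-1}{2e-1}\cdot\frac1\zeta\,\cR(S^*).
\end{equation}
Their proof uses five lemmas, a piecewise-linear envelope of the logarithm, assumptions on its breakpoints, and the greedy theorem for submodular functions.

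However, the objective $\cR$ optimizes the assignment outside the expectation over probe outcomes. That expectation factors over the agents, so the empty probing set is optimal. The algorithm returns a different set only after checking that it is within a factor $\zeta$ of the empty one. These two observations are the whole proof.

This paper makes three contributions:

(1) We prove \eqref{eq:old} with $1$ in place of $\frac{e-1}{2e-1}$, for every $\zeta\ge1$ and with no assumption on the envelope.

(2) We give a short proof of the regret bound (their Theorem~2). Read literally, that theorem is false, so we prove a qualified version. We need $\zeta=1$ or an envelope below the identity, as any close approximation of the logarithm is. We also need a long horizon or a larger constant in the confidence radius.

(3) We give examples showing that $1/\zeta$ is sharp and that neither qualification can be dropped. We also treat the variant in which the assignment is optimized inside the expectation. There \eqref{eq:old} fails in general, but our argument gives $1/(2\zeta)$ under two relations on which the original proof relies.

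\section{Related Work}

\citet{hossain2021} introduced the NSW objective for MA-MAB, and \citet{jones2023} obtained regret $\widetilde O(\sqrt{MAT}+MA)$ without probing. Their analysis separates two kinds of rounds, sorts agents into dyadic layers, and tunes a parameter in Young's inequality. \citet{xu2025fair} follow the same route. We avoid these three steps, but we keep the optimism argument of \citet{jones2023} and reprove a version of their counting bound (their Lemma~4.4).

The constant in \eqref{eq:old} also appears in \citet{xu2025online}, for additive rewards and assignments that react to the probes. Both papers split the optimum into probed and unprobed parts and apply the greedy bound of \citet{nemhauser1978}. We know of no other proof of \eqref{eq:old}.

The idea behind our smoothness lemma comes from combinatorial bandits: with variance-aware confidence intervals, the error in a product can be bounded without paying for each factor separately. This is the Gini-weighted smoothness of \citet{merlis2019}, developed for cascading and conjunctive rewards by \citet{vial2022} and \citet{liu2022}. Lemma~\ref{lem:smooth} adapts it to fractional assignments. Variance-aware indices, and the danger of too small a bonus, are studied by \citet{audibert2009}.

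\section{Problem Formulation}

The model and both algorithms are those of \citet{xu2025fair}.

\subsection{Agents, Arms, and Rewards}

In round $t\in[T]$, agent $j\in[M]$ has a reward $R_{j,a,t}\in[0,1]$ on arm $a\in[A]$, with distribution $D_{j,a}$ and mean $\mu_{j,a}$. All draws are independent. Probing a set $S\subseteq[A]$ reveals every agent's reward on the arms of $S$. In the offline setting we omit $t$.

\subsection{Fairness Objective: Nash Social Welfare}

Let $\Delta$ be the set of nonnegative $M\times A$ matrices whose row and column sums are at most $1$. For matrices $u$ and $\pi$, put
\[
W(u,\pi)=\prod_{j}\sum_a\pi_{j,a}u_{j,a},\qquad
\NSW(S,R,u,\pi)=\prod_j\Bigl(\sum_{a\in S}\pi_{j,a}R_{j,a}+\sum_{a\notin S}\pi_{j,a}u_{j,a}\Bigr).
\]
We write $V=\max_{\pi\in\Delta}W(\bmu,\pi)\in[0,1]$ for the best welfare without probing.

\subsection{Probing Overhead}

The budget $I$ satisfies $1\le I\le A$, and the overhead $\alpha:\{0,\dots,I\}\to[0,1]$ is non-decreasing with $\alpha(0)=0$ and $\alpha(I)=1$. A set of at most $I$ arms has value
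\begin{equation}\label{eq:obj}
\cR(S)=\bigl(1-\alpha(|S|)\bigr)\max_{\pi\in\Delta}\E_R\bigl[\NSW(S,R,\bmu,\pi)\bigr],
\end{equation}
and $S^*$ denotes a maximizer.

\paragraph{The Order of Maximum and Expectation.}
The order in \eqref{eq:obj} is the one in the formal definitions of \citet{xu2025fair}. Their benchmark maximizes the expected welfare over pairs $(S,\pi)$, and the proof of their Lemma~5 treats the optimal $\pi$ as deterministic. Their verbal account of the assignment stage suggests instead the adaptive value
\[
\Rad(S)=\bigl(1-\alpha(|S|)\bigr)\,\E_R\Bigl[\max_{\pi\in\Delta}\NSW(S,R,\bmu,\pi)\Bigr].
\]
Theorem~\ref{thm:off}(b) and Example~3 deal with that reading.

\subsection{Regret and Performance Measure}

A learner that plays $(S_t,\pi_t)$ earns $r_t$ and incurs regret $\Reg(T)$, where
\[
r_t=\bigl(1-\alpha(|S_t|)\bigr)\E_{R_t}\bigl[\NSW(S_t,R_t,\bmu,\pi_t)\bigr],
\qquad \Reg(T)=\sum_{t=1}^T\bigl(\cR(S^*)-r_t\bigr).
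\]

\section{The Offline Setting}

\subsection{Optimization Objective and Probing Utility}

The algorithm uses two auxiliary utilities. Let $\Delta_S$ be the set of nonnegative matrices that vanish outside the columns in $S$ and have row sums at most $1$. Define
\[
g(S)=\max_{\pi\in\Delta_S}\E_R\bigl[\NSW(S,R,\bmu,\pi)\bigr],\qquad
h(S)=\max_{\pi\in\Delta_{[A]\setminus S}}W(\bmu,\pi).
\]
Since $\Delta\subseteq\Delta_{[A]}$, we have $h(\emptyset)\ge V$. The surrogate objective is $\fup(S)=\phi(g(S))$, where the envelope $\phi$ is a non-decreasing function built from tangents to the logarithm. Its form plays no role offline. We need a single lemma. All proofs are in the Appendix.

\begin{lemma}[Factorization]\label{lem:factor}
For every $S$ and every fixed matrix $\pi$, we have $\E_R[\NSW(S,R,\bmu,\pi)]=W(\bmu,\pi)$. Consequently $\cR(S)=(1-\alpha(|S|))V$ and $g(S)\le h(\emptyset)$.
\end{lemma}

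\subsection{Greedy Algorithm and Approximation}

Algorithm~\ref{alg:off} builds a greedy chain and scans it by the score $s(S)=(1-\alpha(|S|))\fup(S)$. The first test is a weak inequality in the prose of \citet{xu2025fair} and a strict one in their pseudocode. We follow the prose. Theorem~\ref{thm:off} and its proof hold for both versions.

\begin{algorithm}[ht]
\caption{Offline Greedy Probing \citep{xu2025fair}}\label{alg:off}
\begin{algorithmic}[1]
\State $S_0\gets\emptyset$
\For{$i=1,\dots,I$}
\State $S_i\gets S_{i-1}\cup\{a\}$, where $a\notin S_{i-1}$ maximizes $\fup(S_{i-1}\cup\{a\})$
\EndFor
\For{$S\in\{S_0,\dots,S_I\}$ in non-increasing order of $s(S)$}
\State \textbf{if} $s(S)\le h(\emptyset)$ \textbf{then return} $\Spr=\emptyset$ \Comment{first test}
\State \textbf{if} $s(S)\le\zeta\,\cR(S)$ \textbf{then return} $\Spr=S$ \Comment{second test}
\EndFor
\end{algorithmic}
\end{algorithm}

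\begin{theorem}\label{thm:off}
Let $\zeta\ge1$, and let $\fup$ be any real-valued set function.
\begin{enumerate}
\item[(a)] Algorithm~\ref{alg:off} returns a set, and
\[
\cR(\Spr)\ \ge\ \frac1\zeta\,\cR(S^*).
\]
\item[(b)] Run the algorithm with $\Rad$ in place of $\cR$. If $\Rad(\emptyset)=h(\emptyset)$ and $\Rad(S)\le g(S)+h(S)$ for all $S$, then $\Rad(\Spr)\ge\frac1{2\zeta}\max_S\Rad(S)$.
\end{enumerate}
\end{theorem}

Part (a) contains the main theorem of \citet{xu2025fair}. Part (b) is needed only for the adaptive reading. Its two hypotheses are both used in the original proof: the first in its Case~1, and the second through its Lemma~5, which rests on an added assumption about the benchmark. Since $\frac12>\frac{e-1}{2e-1}\approx0.387$, the constant improves under either reading.

\section{The Online Setting}

The algorithm OFMUP of \citet{xu2025fair} runs as follows. We keep its logarithmic factor as a parameter $L$. The original choice is $L=\ln(2MAT/\delta)$.

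\medskip\noindent\textbf{1. Warm-Start Rounds.} The first $MA$ rounds sample each agent--arm pair.

\medskip\noindent\textbf{2. Main Loop.} For $t>MA$, let $N_{j,a,t}\ge1$ and $\hat\mu_{j,a,t}$ be the number and the average of the draws of $(j,a)$ recorded before round $t$. Set
\[
w_{j,a,t}=\sqrt{\frac{2\hat\mu_{j,a,t}(1-\hat\mu_{j,a,t})L}{N_{j,a,t}}}+\frac{L}{3N_{j,a,t}},
\qquad U_{j,a,t}=\min\{\hat\mu_{j,a,t}+w_{j,a,t},\,1\}.
\]

\noindent\textbf{a. Probe Set Selection.} Run Algorithm~\ref{alg:off} on the empirical distributions, and probe its output $S_t$.

\smallskip\noindent\textbf{b. Policy Optimization.} Choose $\pi_t\in\Delta$ to maximize $(1-\alpha(|S_t|))\,\E_{R_t}[\NSW(S_t,R_t,U_t,\pi)]$. Our proof also covers maximizing at the observed $R_t$. The probed columns of $U_t$ are not used, so it does not matter whether they are refreshed first.

\smallskip\noindent\textbf{c. Arm Pulls and Updates.} Agent $j$ pulls arm $a$ with probability $\pi_{j,a,t}$ and is idle with the remaining probability. Every observed draw is recorded once.

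\section{Analysis}

\subsection{Overhead of the Selected Sets}

\begin{lemma}[Overhead]\label{lem:over}
For $t>MA$, we have $1-\alpha(|S_t|)\ge1/\zeta$. If $\zeta=1$, or if $\phi(z)\le z$ throughout the domain of $\phi$, then $S_t=\emptyset$.
\end{lemma}

The condition $\phi(z)\le z$ holds for the envelope used in the appendix of \citet{xu2025fair} whenever its breakpoints satisfy $\tau_0\le1$ and $\tau_{i+1}\le2\tau_i$. On $[\tau_i,\tau_{i+1}]$ that envelope is $\ln\tau_i+z/\tau_i-1\le\ln\tau_i+1\le z$, and below $\tau_0$ it is at most $\ln\tau_0\le0$. The condition can fail for a coarser partition, or for the maximum of tangents written in their main text.

\subsection{Smoothness of the NSW Objective}

\begin{lemma}[Smoothness]\label{lem:smooth}
Let $\pi\in\Delta$, $u,v\in[0,1]^{M\times A}$ and $\ell\in[0,\infty)^{M\times A}$. If $0\le u-v\le6\bigl(\sqrt{(1-u)\ell}+\ell\bigr)$ entrywise, then
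\[
W(u,\pi)-W(v,\pi)\le6\bigl(\sqrt Z+Z\bigr),\qquad\text{where } Z=\sum_{j,a}\pi_{j,a}\ell_{j,a}.
\]
\end{lemma}

\subsection{Concentration of Reward Estimates}

\begin{lemma}[Concentration]\label{lem:conc}
With probability at least $1-2MA\log_2(2T)\,e^{-L/15}$, all $j$, $a$ and $MA<t\le T$ satisfy
\[
0\le U_{j,a,t}-\mu_{j,a}\le6\Biggl(\sqrt{\frac{(1-U_{j,a,t})L}{N_{j,a,t}}}+\frac{L}{N_{j,a,t}}\Biggr).
\]
\end{lemma}

\subsection{Main Regret Guarantee}

\begin{theorem}\label{thm:on}
Let $\zeta\ge1$, $L\ge\ln(2T)$ and $B=12L\sqrt{MAT}+24MAL^2+MA$. With probability at least $1-3MA\log_2(2T)\,e^{-L/15}$, OFMUP satisfies
\[
\Reg(T)\le B+V\sum_{t>MA}\alpha(|S_t|)
\qquad\text{and}\qquad
\sum_{t=1}^Tr_t\ge\frac{T\,\cR(S^*)-B}{\zeta}.
\]
In particular, on this event $\Reg(T)\le B$ if $\zeta=1$ or if $\phi(z)\le z$ throughout.
\end{theorem}

With the original $L=\ln(2MAT/\delta)$, the failure probability is at most $\delta$ once $T$ is large in terms of $M$, $A$ and $\delta$. With $L=15\ln(3MAT/\delta)$, it is at most $\delta$ for every $T$, because $\log_2(2T)\le T$. In both cases
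\[
B=O\Bigl(\bigl(\sqrt{MAT}+MA\bigr)\ln^2\tfrac{2MAT}{\delta}\Bigr).
\]
This is the rate claimed by \citet{xu2025fair}, without the factor $\zeta$. For general $\phi$ and $\zeta$, the second inequality bounds the approximation regret in the sense of \citet{chen2013}.

\section{Examples}

All examples have one agent. In Examples~1 and~3 the envelope is a single tangent, $\phi(z)=\ln\tau+z/\tau-1$. Given $z\in(0,1]$, a suitable $\tau\in(0,z)$ gives $\phi(z)$ any prescribed positive value, since $\phi(z)$ runs from $\ln z\le0$ to $\infty$ as $\tau$ decreases from $z$ to $0$.

\paragraph{Example 1: Sharpness and Linear Regret.}
Fix $\zeta>1$ and $\beta\in(1/\zeta,1)$. Let $A=I=2$, let both arms always pay $p>0$, and take $\alpha(1)=1-\beta$ and $\phi(p)=\zeta p$. The singleton candidate has the only positive score, namely $\beta\zeta p$. This exceeds $h(\emptyset)=p$ and equals $\zeta$ times the singleton's value $\beta p$. The singleton is therefore returned, and its approximation ratio $\beta$ can be arbitrarily close to $1/\zeta$.

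Online, the empirical distributions are exact after the warm start, so every later round loses $(1-\beta)p$. Sublinear regret thus requires a restriction on $\phi$ or $\zeta$.

\paragraph{Example 2: The Original Radius at Small $\delta$.}
Let $A=2$ and $I=\zeta=1$, so the main loop never probes. Arm~1 is Bernoulli$(1/2)$, and arm~2 always pays $1/3$. Break ties in favor of a single arm. Take $\delta=T^{-3}$ and the original $L=\ln(4T^4)$.

The first $\lceil L\rceil$ draws of arm~1 all vanish with probability $2^{-\lceil L\rceil}=\Theta(T^{-4\ln2})$. Since $4\ln 2<3$, this exceeds $\delta$ for large $T$. Once these draws are recorded, arm~1 has index at most $1/3$, while arm~2 always has a larger index. So arm~1 is pulled at most $\lceil L\rceil$ times, and the regret is at least $(T-2-\lceil L\rceil)/6$. The original radius therefore does not give the regret bound uniformly in $T$ and $\delta$.

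\paragraph{Example 3: Adaptive Assignments.}
Take $A=I\ge2$ Bernoulli$(p)$ arms, with $\alpha(i)=0$ for $i<A$, and choose $\phi(g(S_{A-1}))=p/2$. The top score is $p/2<p=h(\emptyset)$, so the algorithm returns $\emptyset$, whose value is $p$. The threshold $\zeta_0$, defined as the top score divided by the value of the top candidate, is at most $1/2$. Hence $\zeta=1$ is admissible.

Yet $\Rad(S_{A-1})\ge1-(1-p)^{A-1}$, which is asymptotic to $(A-1)p$ as $p\to0$. No constant factor holds for $\Rad$ without a further hypothesis, such as that of Theorem~\ref{thm:off}(b). The same example works if $g$ is also made adaptive.

\section{Conclusion}

The greedy probing guarantee follows, with the sharp factor $1/\zeta$, from independence and the algorithm's own tests. The qualified regret bound follows from optimism and one inequality for products. The offline proof also shows that the objective \eqref{eq:obj} gives probing no benefit. Such a benefit does appear in $\Rad$, and approximating that objective in general requires a different algorithm.

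\begin{thebibliography}{11}

\bibitem[Audibert et~al.(2009)]{audibert2009}
Audibert, J.-Y.; Munos, R.; and Szepesv\'ari, C. 2009. Exploration--exploitation tradeoff using variance estimates in multi-armed bandits. \emph{Theoretical Computer Science}, 410(19): 1876--1902.

\bibitem[Chen et~al.(2013)]{chen2013}
Chen, W.; Wang, Y.; and Yuan, Y. 2013. Combinatorial multi-armed bandit: General framework and applications. In \emph{ICML}.

\bibitem[Freedman(1975)]{freedman1975}
Freedman, D.~A. 1975. On tail probabilities for martingales. \emph{Annals of Probability}, 3(1): 100--118.

\bibitem[Hossain et~al.(2021)]{hossain2021}
Hossain, S.; Micha, E.; and Shah, N. 2021. Fair algorithms for multi-agent multi-armed bandits. In \emph{NeurIPS}.

\bibitem[Jones et~al.(2023)]{jones2023}
Jones, M.; Nguyen, H.; and Nguyen, T. 2023. An efficient algorithm for fair multi-agent multi-armed bandit with low regret. In \emph{AAAI}. arXiv:2209.11817.

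\bibitem[Liu et~al.(2022)]{liu2022}
Liu, X.; Zuo, J.; Wang, S.; Joe-Wong, C.; Lui, J.~C.~S.; and Chen, W. 2022. Batch-size independent regret bounds for combinatorial semi-bandits with probabilistically triggered arms or independent arms. In \emph{NeurIPS}. arXiv:2208.14837.

\bibitem[Merlis and Mannor(2019)]{merlis2019}
Merlis, N.; and Mannor, S. 2019. Batch-size independent regret bounds for the combinatorial multi-armed bandit problem. In \emph{COLT}. arXiv:1905.03125.

\bibitem[Nemhauser et~al.(1978)]{nemhauser1978}
Nemhauser, G.~L.; Wolsey, L.~A.; and Fisher, M.~L. 1978. An analysis of approximations for maximizing submodular set functions---I. \emph{Mathematical Programming}, 14: 265--294.

\bibitem[Vial et~al.(2022)]{vial2022}
Vial, D.; Sanghavi, S.; Shakkottai, S.; and Srikant, R. 2022. Minimax regret for cascading bandits. In \emph{NeurIPS}.

\bibitem[Xu et~al.(2025a)]{xu2025fair}
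Xu, T.; Liu, J.; Mattei, N.; and Zheng, Z. 2025a. Fair algorithms with probing for multi-agent multi-armed bandits. arXiv:2506.14988.

\bibitem[Xu et~al.(2025b)]{xu2025online}
Xu, T.; Chen, Y.; Li, H.; Bian, Z.; Dall'Anese, E.; and Zheng, Z. 2025b. Online learning with probing for sequential user-centric selection. arXiv:2507.20112.

\end{thebibliography}

\section{Appendix}

\subsection{Offline Setting}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
The $j$th factor of $\NSW(S,R,\bmu,\pi)$ involves only the rewards of agent $j$, and its mean is $\sum_a\pi_{j,a}\mu_{j,a}$. The factors are independent, so their product has mean $W(\bmu,\pi)$. Maximizing over $\Delta$, and over $\Delta_S\subseteq\Delta_{[A]}$, gives the two consequences.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:off}]
The scan returns at $S_I$ at the latest, because $\alpha(I)=1$ makes both its score and its value zero.

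(a) By Lemma~\ref{lem:factor}, $\cR(S^*)=\cR(\emptyset)=V$. If the first test returns, the output is $\emptyset$, which is optimal. Otherwise $\Spr$ failed the first test and passed the second, so
\[
\zeta\,\cR(\Spr)\ \ge\ s(\Spr)\ \ge\ h(\emptyset)\ \ge\ V\ =\ \cR(S^*).
\]

(b) The same two cases give $\zeta\,\Rad(\Spr)\ge h(\emptyset)$. Every $S$ satisfies $\Rad(S)\le g(S)+h(S)\le2h(\emptyset)$, by Lemma~\ref{lem:factor} and $\Delta_{[A]\setminus S}\subseteq\Delta_{[A]}$.
\end{proof}

\subsection{Online Setting}

\begin{proof}[Proof of Lemma~\ref{lem:over}]
In this proof $s$, $g$, $h$ and $\cR$ refer to the empirical distributions. By the two tests and Lemma~\ref{lem:factor}, a nonempty output $S$ satisfies
\[
0\le h(\emptyset)<s(S)\le\zeta\,\cR(S)\le\zeta\bigl(1-\alpha(|S|)\bigr)h(\emptyset).
\]
Hence $\zeta(1-\alpha(|S|))>1$. This proves the first claim and rules out a nonempty output when $\zeta=1$. If $\phi(z)\le z$ throughout, every candidate has $s(S)\le g(S)\le h(\emptyset)$, so the first test returns $\emptyset$.
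\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Put $x_j=\sum_a\pi_{j,a}u_{j,a}\in[0,1]$ and $c_j=\prod_{k\ne j}x_k\le1$. Then
\[
\sum_{j,a}c_j\pi_{j,a}(1-u_{j,a})\le\sum_jc_j(1-x_j)\le1,
\]
since the middle sum is the probability of exactly one failure in independent trials with success probabilities $x_1,\dots,x_M$. Replace the rows of $u$ by the smaller rows of $v$ one at a time, and apply Cauchy--Schwarz:
\[
W(u,\pi)-W(v,\pi)\le\sum_{j,a}c_j\pi_{j,a}(u_{j,a}-v_{j,a})
\le6\Bigl(\sum_{j,a}c_j\pi_{j,a}(1-u_{j,a})\Bigr)^{1/2}\sqrt Z+6Z
\le6\bigl(\sqrt Z+Z\bigr).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:conc}]
We use the maximal form of Bernstein's inequality \citep{freedman1975}. If $Y_1,Y_2,\dots$ are independent and centered, with $|Y_i|\le1$ and variance at most $\sigma^2$, then for $y>0$,
\[
\Pr\Bigl[\max_{n\le k}|Y_1+\dots+Y_n|\ge y\Bigr]\le2\exp\Bigl(-\frac{y^2}{2k\sigma^2+2y/3}\Bigr).
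\]

\textbf{Step 1: The radius covers the mean.}
Fix $(j,a)$ and drop the indices. Whether a draw is recorded does not depend on its value, so the successive recorded draws are i.i.d. Their variance is at most $\sigma^2=\mu(1-\mu)$.

Let $x=L/15$. For each power of two $m\le T$, apply the inequality with $k=2m$ and with $y$ the positive root of $y^2=x(4m\sigma^2+y)$. Each application fails with probability at most $2e^{-x}$, and over all pairs there are at most $MA\log_2(2T)$ applications. Suppose that none fails.

After $n$ draws, where $m\le n<2m$, the error $d=|\hat\mu-\mu|$ satisfies $nd<y$, and hence $(nd)^2\le x(4n\sigma^2+nd)$. Since $\sigma^2\le\hat\mu(1-\hat\mu)+d$,
\[
d^2\le\frac{4x\hat\mu(1-\hat\mu)}{n}+\frac{5x}{n}\,d,
\qquad\text{so}\qquad
d\le\sqrt{\frac{4x\hat\mu(1-\hat\mu)}{n}}+\frac{5x}{n}\le w.
\]
It follows that $0\le U-\mu\le2w$.

\textbf{Step 2: The radius in terms of $U$.}
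Let $\ell=L/n$. From $1-\hat\mu\le(1-U)+w$ and $\sqrt{2w\ell}\le w/2+\ell$, we get
\[
w\le\sqrt{2(1-U)\ell}+\frac w2+\frac{4\ell}3.
\]
Thus $2w\le4\sqrt{2(1-U)\ell}+16\ell/3\le6\bigl(\sqrt{(1-U)\ell}+\ell\bigr)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:on}]
Sums over $t$ run over the main loop. Let $\E_t$ denote expectation given the history before round $t$, which determines $S_t$ and $U_t$. Put $\alpha_t=\alpha(|S_t|)$ and $W_t=\E_t[\NSW(S_t,R_t,\bmu,\pi_t)]$, so that $r_t=(1-\alpha_t)W_t$. Recall that $\cR(S^*)=V$.

\textbf{Step 1: One round.}
Work on the event of Lemma~\ref{lem:conc}, and let $\pi^*$ attain $V$. By Lemma~\ref{lem:over}, $1-\alpha_t>0$. Lemma~\ref{lem:factor}, the bound $\bmu\le U_t$ and the choice of $\pi_t$ therefore give
\[
V=\E_t[\NSW(S_t,R_t,\bmu,\pi^*)]\le\E_t[\NSW(S_t,R_t,U_t,\pi^*)]\le\E_t[\NSW(S_t,R_t,U_t,\pi_t)].
\]
Apply Lemma~\ref{lem:smooth} with $\ell_{j,a}=L/N_{j,a,t}$ to $U_t$ and $\bmu$, with the probed columns of both replaced by $R_t$. Taking expectations and using Jensen's inequality,
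\begin{equation}\label{eq:round}
V-W_t\le6\bigl(\sqrt{Z_t}+Z_t\bigr),\qquad\text{where } Z_t=L\sum_{j,a}\frac{\E_t[\pi_{j,a,t}]}{N_{j,a,t}}.
\end{equation}

\textbf{Step 2: Counting pulls.}
Let $X_{j,t}=1/N_{j,a,t}$ if agent $j$ pulls arm $a$ in round $t$, and $X_{j,t}=0$ if the agent is idle. Then $Z_t=L\sum_j\E_tX_{j,t}$. At the $k$th main-loop pull of a pair, its count is at least $k$. Hence
\[
\sum_tX_{j,t}\le A\sum_{k<T}\frac1k\le A\ln(2T)\le AL.
\]
Since $e^{-z}\le1-z/2$ on $[0,1]$, we have $\E_t\exp(\frac12\E_tX_{j,t}-X_{j,t})\le1$. Iterating over $t$ and applying Markov's inequality gives $\sum_t(\frac12\E_tX_{j,t}-X_{j,t})\le L$, except with probability $e^{-L}$. So, except with probability $Me^{-L}$,
\[
\sum_tZ_t\le2M(A+1)L^2\le4MAL^2.
\]

\textbf{Step 3: Summation.}
The events of Steps~1 and~2 hold together with the stated probability. On them, \eqref{eq:round} and Cauchy--Schwarz give
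\[
\sum_t(V-W_t)_+\le6\sqrt{4MAL^2T}+24MAL^2=B-MA.
\]
We have $V-r_t=\alpha_tV+(1-\alpha_t)(V-W_t)\le\alpha_tV+(V-W_t)_+$. By Lemma~\ref{lem:over}, also $V-\zeta r_t\le V-W_t$. Sum each inequality over the main loop, and add at most $1$ for each of the $MA$ warm-start rounds. This yields the two bounds. The last claim follows from Lemma~\ref{lem:over}.
\end{proof}

\end{document}
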